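# The limits of bias reduction by tangent lines in kernel distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim et al. (2006) reduced the bias of the kernel distribution function estimator to the fourth power of the bandwidth by a convex combination of three of its tangent lines. We ask what it takes to reach the $p$th power with finitely many lines, fixed weights and a symmetric nonnegative kernel on $[-1,1]$. Every order can be reached, but no single kernel reaches all orders: the largest kernel variance allowing order $p$ is asymptotic to $8\log\log p/(\pi^2p^2\log p)$. If the kernel may be chosen freely, the number of lines needed is only $(\log p)^{1+o(1)}$. If it must have asymptotically largest variance, the number needed is asymptotic to $(2/\pi^2)\log p\,\log\log p$.

**Keywords** Bias · Convex combination · Kernel · Moment problem · Skewing

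## 1 Introduction

A kernel distribution function estimator with a symmetric nonnegative kernel and bandwidth $h$ has bias of order $h^2$. Signed kernels give any higher order, and their gain over the empirical distribution function is well understood; see Falk (1983), Berg and Politis (2009) and Chacón et al. (2014). Skewing reduces bias without negative weights, by averaging lines that are fitted away from the point of estimation. Choi and Hall (1998) introduced it for local linear regression, and Cheng et al. (2000) and Kim et al. (2003) carried it over to density estimation. He and Huang (2009) averaged a continuum of fitted lines. Kim et al. (2006) replaced fitted lines by tangent lines of the kernel distribution function estimator. The bias obtained for these estimators is $O(h^4)$.

In this paper we determine how far finite convex combinations of tangent lines can go. Bias $O(h^p)$ imposes about $p/2$ equations, so one might expect the number of lines to be proportional to $p$. We show that it is nearly logarithmic, because the kernel can absorb most of the equations. In return the kernel has to be concentrated, and we find exactly how concentrated, including the constant. We know of no earlier result on either question.

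Sect. 2 fixes notation, and Sect. 3 defines the estimator and states the results. Sect. 4 treats low orders numerically, and Sect. 5 says what remains open. Proofs are in the Appendix.

## 2 Kernel distribution function estimator

Let $X_1,\ldots,X_n$ be independent with distribution function $F$ and density $f$. Throughout, a *kernel* is a bounded symmetric probability density $K$ vanishing outside $[-1,1]$. Write $W$ for its distribution function and $\mu_k$ for its moments, and put

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat F(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}h\Big).$$

If $Y$ has density $K$, then

$$E\hat F(x)=EF(x+hY),\qquad E\hat f(x)=Ef(x+hY).\tag{1}$$

For continuous $f$, the identity $W^2=W-W(1-W)$ gives

$$\operatorname{Var}\hat F(x)=\frac{F(x)\{1-F(x)\}}n-\frac hn\psi f(x)+o\Big(\frac hn\Big),\qquad \psi=\int W(1-W).\tag{2}$$

## 3 The proposed estimator

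Let $L$ be independent of $Y$ and take $N$ distinct values $l_j$ with probabilities $\lambda_j>0$, none of which depend on $h$ or the data. We call the pair $(K,L)$ a *design with $N$ lines*, and consider

$$\tilde F(x)=\sum_{j=1}^N\lambda_j\{\hat F(x+l_jh)-l_jh\hat f(x+l_jh)\}.$$

Kim et al. (2006) use the shifts $-l,0,l$ with weights proportional to $\lambda,1,\lambda$. Put $m_k=EL^k$ and

$$M(s)=Ee^{sY}=\sum_{k\ge0}a_ks^k,\qquad U(s)=E(1-sL)e^{sL}=1-\sum_{k\ge2}b_ks^k,$$

so that $a_k=\mu_k/k!$ and $b_k=(k-1)m_k/k!$.

By (1) and Taylor's theorem, the coefficient of $h^kF^{(k)}(x)$ in $E\tilde F(x)$ is that of $s^k$ in $M(s)U(s)$. Let $p\ge4$ be even. The bias is $O(h^p)$ for every $F$ with $p$ continuous derivatives if and only if

$$M(s)U(s)=1+O(s^p),\tag{3}$$

that is,

$$a_k=\sum_{j=2}^kb_ja_{k-j},\qquad 0<k<p.\tag{4}$$

We then say that the design has *order $p$*, meaning at least $p$. Among designs of order $p$, let $V_p$ be the supremum of $\mu_2$ and $N_p$ the least number of lines.

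**Theorem 1** *Designs of every even order exist, and as $p\to\infty$,*

$$V_p\sim\frac8{\pi^2}\,\frac{\log\log p}{p^2\log p}.$$

*In particular, each kernel has a finite highest order, however many lines are used.*

**Theorem 2** *(i) There is a constant $c>0$ such that, as $p\to\infty$,*

$$\frac{c\log p}{\log\log p}\le N_p\le\Big(\frac2{\pi^2}+o(1)\Big)\log p\,\log\log p.$$

*(ii) Every sequence of designs of order $p$ with $\mu_2\sim V_p$ has*

$$N\ge\Big(\frac2{\pi^2}-o(1)\Big)\log p\,\log\log p,$$

*and one such sequence attains this bound.*

Formula (2) holds for $\tilde F$, by the same argument, with $W(t)$ replaced by $E\{W(t+L)-LK(t+L)\}$. The resulting constant $\psi$ need not be positive. The next theorem shows that it can be made so at every order.

**Theorem 3** *For every even $p\ge4$ there is a design of order $p$ with $\psi>0$, and these designs can be chosen with $\mu_2\sim V_p/2$. Fix one of them, and let $F$ have $p$ continuous derivatives, with $f(x)>0$. For small fixed $h_0>0$ and $h=h_0n^{-1/(2p-1)}$, there is $c>0$ such that for large $n$*

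$$E\{\tilde F(x)-F(x)\}^2\le\frac{F(x)\{1-F(x)\}}n-c\,n^{-2p/(2p-1)}.$$

*Remark 1* The gain in Theorem 3 has the rate known for signed kernels of order $p$. Here both the kernel and the weights are nonnegative. As with three lines, $\tilde F$ need not be monotone.

*Remark 2* The leading variance term in Theorem 1 of Kim et al. (2006) carries a factor $(2\lambda^2+1)/(2\lambda+1)^2$. By (2) this factor should be 1. The covariances in their appendix omit a term $F(x)/n$.

*Remark 3* Symmetry is essential to Theorem 2. For a centred exponential variable, $M(s)=e^{-s}/(1-s)$, which is $1/U(s)$ for $L\equiv1$. An asymmetric density matching enough of its moments therefore gives any order with one line.

## 4 Numerical examples

By (4), order six requires $m_2=\mu_2$ and $\mu_4=6\mu_2^2+3m_4\ge9\mu_2^2$. The usual kernels therefore stop at order four (Table 1). Conversely, the bias constant of Kim et al. (2006) vanishes when $\mu_4/\mu_2^2=9+3/(2\lambda)$, so order six is implicit in their formula.

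For a more peaked kernel, take

$$K^*(t)=\tfrac{125}{52}\,1(|t|\le\tfrac15)+\tfrac1{52}\,1(|t|\le1).$$

Three lines with $\lambda=125/264$ and $l^2=257/4875$ give order six. Solving (4) gives $m_4/\mu_2^2=2.056$, $m_6/\mu_2^3\approx10.282$ and $m_8/\mu_2^4\approx-850$. The moments up to $m_6$ are realized by four lines, at approximately $\pm0.1453$ and $\pm0.4227$ with respective weights $0.4856$ and $0.0144$. This gives order eight. Order ten is impossible because $m_8$ cannot be negative.

**Table 1** Highest order over all finite convex combinations

| Kernel | $\mu_2$ | $\mu_4/\mu_2^2$ | Highest order |
|---|---|---|---|
| Uniform | 1/3 | 1.800 | 4 |
| Epanechnikov | 1/5 | 2.143 | 4 |
| Biweight | 1/7 | 2.333 | 4 |
| $K^*$ | 1/39 | 12.168 | 8 |

## 5 Concluding remarks

Convex combinations of tangent lines reach any order of bias with few lines, but only with increasingly concentrated kernels. Our results are asymptotic in $p$ and make no claim about moderate sample sizes. The bounds in Theorem 2(i) differ by a factor of order $(\log\log p)^2$. We expect the upper bound to be sharp, but have proved this only under the condition of Theorem 2(ii).

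## Appendix

Below, $p$ is large. Positive constants $c,C$ may depend on the fixed parameters $\theta,\delta$, but not on $p$ or the design. Multiplying $Y$ and $L$ by a common positive constant preserves (3) and the sign of $\psi$.

Since $M$ is even, (3) forces $m_3=m_5=\cdots=m_{p-1}=0$. Giving $L$ a random sign thus preserves (3), and we assume $L$ symmetric. If $2N+2\le p$ it is symmetric already, by a Vandermonde argument. Now (4) gives $0\le b_k\le a_k$, and so $m_k\le\mu_k$, for $2\le k<p$.

Put $B=1-U$ and $H(s)=EL^2e^{sL}$, so that $B'(s)=sH(s)$. For real $t$ write

$$\varphi(t)=M(it),\qquad\chi(t)=E\cos tL,\qquad u(t)=U(it)=\chi(t)-t\chi'(t).$$

Since $(1-|t|/T)_+$ has a nonnegative Fourier transform, any $\omega_j\ge0$ and real $x_j$ satisfy

$$\sum\omega_j^2\le\frac1T\int_{-T}^T\Big|\sum\omega_je^{itx_j}\Big|^2dt.\tag{5}$$

### Two lemmas

The first lemma shows that the shifts live on the scale $1/p$.

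**Lemma 1** *Fix $0<\theta<\pi/2$. Every design of order $p$ has $p^km_k\le Ck!\,\theta^{-k}$ for $k\le p/\log^2p$.*

*Proof* Put $\alpha=\mu_2/2$. Let $Y^*$ and $Z$ have densities $E(Y-|x|)_+/\alpha$ and $|x|\Pr(L>|x|)/\alpha$, all variables being independent. For any polynomial $P$,

$$EP(Y)=P(0)+\alpha EP''(Y^*),\qquad E\{P(L)-LP'(L)\}=P(0)-\alpha EP''(Z).$$

Condition (3) says that $E\{P(Y+L)-LP'(Y+L)\}=P(0)$ when $\deg P<p$. Hence, for $\deg Q\le p-3$,

$$EQ(Y^*)=EQ(Y+Z)=EQ(Z)+\alpha EQ''(Y^*+Z).\tag{6}$$

Let $Q\ge0$ and $\deg Q+2j\le p-3$. The $2j$-fold integral $Q_j$ of $Q$ from $0$ is nonnegative, as are its even derivatives up to order $2j$. Let $S_j=Z_1+\cdots+Z_j$ be a sum of independent copies of $Z$. Applying (6) $j$ times to translates gives the first inequality in

$$\alpha^jEQ(Y^*+S_j)\le EQ_j(Y^*)\le\frac{EQ(Y^*)}{(2j)!}.\tag{7}$$

The second follows from Fubini's theorem, because the density of $Y^*$ is nonincreasing in $|x|$ and vanishes for $|x|>1$.

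Fix a small $\delta>0$ and put $D=\lfloor(1-\delta)p/2\rfloor$. Let $P_k$ be the orthonormal polynomials of $Y^*$. Their zeros lie in $[-1,1]$ and their recurrence coefficients are at most 1. For $\operatorname{Im}\xi>0$, the Christoffel–Darboux formula gives $\operatorname{Im}\xi\sum_{k<D}|P_k(\xi)|^2\le|P_D(\xi)P_{D-1}(\xi)|$. Therefore

$$\sum_{k\le D}|P_k(\xi)|^2\le\{1+(\operatorname{Im}\xi)^{-2}\}|P_D(\xi)|^2.$$

By Cauchy–Schwarz, $|P_D(\xi+y)|^2\le EP_D(Y^*+y)^2\sum_{k\le D}|P_k(\xi)|^2$ for real $y$. So (7) with $Q=P_D^2$ gives

$$(2j)!\,\alpha^j\,E\Big|\frac{P_D(\xi+S_j)}{P_D(\xi)}\Big|^2\le1+(\operatorname{Im}\xi)^{-2},\qquad 1\le j\le\delta p/4.\tag{8}$$

We now choose $\xi$. The function $g=P_D'/(DP_D)$ is odd, and $|g'(\xi)|\le\operatorname{dist}(\xi,[-1,1])^{-2}$. Also, $g((z+z^{-1})/2)=2z+\cdots$ is analytic in the unit disc. Integrating its real part against $\cos(\arg z)$ on $|z|=r$ shows that $|\operatorname{Re}g|\ge\pi r/2$ somewhere on the corresponding ellipse. Take $r=1-\delta/2$, reflect this point in the axes if necessary, and move it slightly upwards. We obtain $\xi$ and a constant $b=b(\delta)\in(0,1/2]$ with

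$$\operatorname{Im}\xi\ge b,\qquad\gamma:=\operatorname{Re}g(\xi)\ge(1-\delta)\pi/2.$$

For real $y$ it follows that $\log|P_D(\xi+y)/P_D(\xi)|^2\ge2D\gamma y-Dy^2/b^2$. Use $S_j^2\le j\sum Z_i^2$ and $(2j)!\ge(2j/e)^{2j}$ in (8), and take $j$th roots:

$$j^2\int_0^\infty x\Pr(L>x)\exp(2D\gamma x-Djx^2/b^2)\,dx\le C.$$

Put $\epsilon=\delta b^2$. For $2/p\le y\le\epsilon$, take $j=\lfloor\epsilon/y\rfloor$ and restrict the integral to $[y-1/p,y]$. If $\delta$ is small, the exponent there is at least $\theta_1px$ for a fixed $\theta_1>\theta$. Thus

$$\Pr(L>y)\le Cpy\,e^{-\theta_1py}\le Ce^{-\theta py}.$$

The last bound is trivial for $y<2/p$. Integrating it shows that $|L|\le\epsilon$ contributes at most $Ck!\theta^{-k}$ to $p^km_k$. By Cauchy–Schwarz and $m_{2k}\le1$, the rest contributes at most $Cp^ke^{-\theta\epsilon p/2}\le1$. ∎

The second lemma extends (3) from the origin to a range of logarithmic length. Put $J(y)=y\int_0^y(1-\cos t)t^{-2}dt$. Then $J(y)\sim y^2/2$ at $0$ and $J(y)\sim\pi y/2$ at infinity.

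**Lemma 2** *Let $Y,L$ be bounded, independent and symmetric. Suppose that $MU=1+O(s^{d+1})$ and $\sum_{k\le d}b_k\le1/2$ for an even $d\ge6$. Replace $Y,L$ by $Y1(|Y|\le d)$ and $L1(|L|\le d)$, and let $G=MU-1$ for the truncated variables. Then, with absolute constants,*

$$|G''(s)|\le Cd^C(1+|s|)\exp\{-cd(1-|\operatorname{Re}s|)e^{-\pi|\operatorname{Im}s|/2}\},\qquad|\operatorname{Re}s|<1.\tag{9}$$

*If $|G''(it)|\le\varepsilon\le T^{-2}$ for $0\le t\le T$, the truncated $Y$ satisfies*

$$EJ(T|Y|)\le2+\varepsilon T^2.\tag{10}$$

*Proof* By (4), $\sum_{k\le d}a_k\le2$, so $m_k\le\mu_k\le2k!$ for $k\le d$. Markov's inequality with $k=2\lfloor y/2\rfloor$ bounds $\Pr(|Y|>y)$ and $\Pr(|L|>y)$ by $Cd^{1/2}e^{-y}$ for $y\le d$. Hence $|G''(s)/(s+2)|\le Cd^C$ in the strip.

Let $G_0(s)=E(1-sL)e^{s(Y+L)}-1$ be the untruncated function. For $|t|\le1$,

$$|G_0^{(d-1)}(it)|\le d\,E(1+|Y|+|L|)^d\le C^dd!.$$

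Its lower derivatives vanish at $0$, so $|G_0''|\le e^{-d}$ on a fixed segment $[-it_0,it_0]$. By Cauchy–Schwarz, $|G''-G_0''|\le Ce^{-d/3}$ there.

The two-constants theorem (Ransford 1995, Sect. 4.3) now gives $|G''(s)/(s+2)|\le Cd^Ce^{-d\omega(s)/3}$, where $\omega$ is the harmonic measure of the segment in the slit strip. Map the strip onto the unit disc by $z=\tan(\pi s/4)$. Comparison with $\log(1/|z|)$ outside a circle enclosing the slit gives

$$\omega\ge c(1-|z|)\ge c(1-|\operatorname{Re}s|)e^{-\pi|\operatorname{Im}s|/2}.$$

This proves (9).

For (10), note that $G(0)=G'(0)=0$, so $|\varphi u-1|\le\varepsilon t^2/2\le1/2$ on $[0,T]$. Thus $0<\varphi\le1$ there, and $1/\varphi\ge2-\varphi$ gives $1-\varphi\le u-1+\varepsilon t^2$. Since $(u-1)/t^2$ is the derivative of $(1-\chi)/t$,

$$EJ(T|Y|)=T\int_0^T\frac{1-\varphi}{t^2}\,dt\le1-\chi(T)+\varepsilon T^2\le2+\varepsilon T^2.\qquad∎$$

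### Proof of Theorem 1

**Upper bound.** Take any sequence of designs of order $p$, and put

$$d=2\Big\lfloor\frac p{2\log^2p}\Big\rfloor,\qquad T=\frac2\pi\log\frac p{\log^4p},\qquad\Lambda=\log T+3\log\log T.$$

Suppose $\theta>0$ satisfies

$$\sum_{k\le d}b_k(\theta p)^k\le1/2\tag{11}$$

for large $p$. Multiply $Y$ and $L$ by $\theta p$ and apply Lemma 2. We get $|G''(it)|\le1/p$ for $|t|\le T$, and $EJ(T|Y|)\le2+o(1)$ after truncation. Uniformly for $0\le y\le T\Lambda$,

$$y^2\le(2/\pi+o(1))\,T\Lambda\,J(y).\tag{12}$$

Before truncation, $\mu_k\le2k!$ with $k=2\lfloor\Lambda/2\rfloor$ gives $E(Y^2;|Y|>\Lambda)\le C\Lambda^{5/2}e^{-\Lambda}=o(1/T)$. In terms of the original kernel, therefore,

$$\theta^2p^2\mu_2\le\Big(\frac4\pi+o(1)\Big)\frac\Lambda T=(2+o(1))\frac{\log\log p}{\log p}.\tag{13}$$

By Lemma 1, (11) holds for small $\theta$. Then (13) shows that $p^2m_2\to0$. By Lemma 1 and $m_k^2\le m_2m_{2k-2}$, it follows that $p^km_k\to0$ for each fixed $k\ge2$. Dominated convergence, again using Lemma 1, now gives (11) for every $\theta<\pi/2$. Letting $\theta\to\pi/2$ in (13) proves the upper bound.

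**Lower bound.** We construct the weights first, and then show that the coefficients of $1/U$ are, up to order $p$, those of a kernel.

*Step 1: the weights.* Fix $0<\delta<1/2$ and put

$$\Omega=(1+2\delta)\log p,\qquad\eta=\frac2{\pi\Omega},\qquad a=\frac{30}\delta,\qquad r=\lceil10\log p\rceil.$$

For a new parameter $\Lambda\ge3a$, let $w$ be the convolution of $\eta(1-x^2/\Lambda^3)1(|x|\le\Lambda)$ with $r$ uniform densities on $[-a/r,a/r]$. Then $0\le w\le\eta$, and $w$ is symmetric and unimodal. Hence $v(x)=-w'(x)/x$ is nonnegative. It vanishes for $|x|>\Lambda+a$ and equals $2\eta/\Lambda^3$ for $|x|\le\Lambda-a$. Put

$$\hat w(s)=\int e^{sx}w(x)\,dx,\qquad B_0(s)=\int(\cosh sx-1)v(x)\,dx.$$

Integration by parts gives $B_0'(s)=s\hat w(s)$. Thus $B_0(\pi/2)$ lies between constant multiples of $\eta e^{\pi\Lambda/2}/\Lambda$, and by continuity we may choose

$$\Lambda\sim(2/\pi)\log\log p\quad\text{with}\quad B_0(\pi/2)=1.$$

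Give $l_j=(2j+1)\pi/\Omega$, $j\in\mathbb Z$, the weight $2\pi w(l_j)/(\Omega l_j^2)$. These weights sum to at most $\pi\eta\Omega/2=1$. Put the remaining mass at $0$. Then

$$N\le(\Lambda+a)\Omega/\pi+2.\tag{14}$$

By Poisson summation, $H(s)=\sum_k(-1)^k\hat w(s+ik\Omega)$. Let $|\operatorname{Re}s|\le\pi/2$ and $|\operatorname{Im}s|\le\log2p$. For $k\ne0$ we have $|s+ik\Omega|\ge\delta|k|\log p$, so

$$|\hat w(s+ik\Omega)|\le C\Lambda^2\Big(\frac r{a|s+ik\Omega|}\Big)^r\le C\Lambda^2(e|k|)^{-r}.$$

Consequently, on this rectangle,

$$|B(s)-B_0(s)|\le p^{-9},\qquad\text{and also}\qquad m_2\sim2\eta\Lambda.\tag{15}$$

*Step 2: a comparison law.* Put $v_0=\int v=o(1)$. The compound geometric law $K_0=\sum_{k\ge0}v^{*k}/(1+v_0)^{k+1}$ has moment generating function $1/(1-B_0)$ for $|\operatorname{Re}s|<\pi/2$. There, by positivity of $v$ and convexity of $B_0$,

$$|1-B_0(s)|\ge1-B_0(\operatorname{Re}s)\ge1-2|\operatorname{Re}s|/\pi.\tag{16}$$

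The measure $(1+v_0)e^{\pi x/2}K_0(dx)$ is the expected occupation measure of the random walk with step density $e^{\pi x/2}v(x)/(1+v_0)$. This walk has positive drift and steps at most $\Lambda+a\le2(\Lambda-a)$. For each $x\ge0$ it therefore comes within $\Lambda-a$ of $x$ almost surely. Taking one more step shows that the occupation density at $x$ is at least $\eta e^{-\pi\Lambda/2}/\Lambda^3\ge2/p$. By symmetry,

$$K_0(dx)\ge p^{-1}\rho(x)\,dx,\qquad\rho(x)=\tfrac12\operatorname{sech}(\pi x/2).\tag{17}$$

*Step 3: polynomial estimates.* The orthonormal polynomials of $\rho$ are the Meixner–Pollaczek polynomials

$$\sum_{k\ge0}q_k(x)z^k=(1+z^2)^{-1/2}e^{x\arctan z},\qquad xq_k=(k+1)q_{k+1}+kq_{k-1}.$$

Orthonormality follows from $\int e^{sx}\rho=1/\cos s$. Bizeul and Klartag (2025) use this generating function in a similar way for polynomial approximation. We need the bounds $|\operatorname{Re}\arctan z|\le\arctan|z|$ and $|\operatorname{Im}\arctan z|\le\operatorname{artanh}|z|$.

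Let $P$ be a real polynomial of degree at most $p/2$, and put $\|P\|^2=\int P^2\rho$. Cauchy's estimate on $|z|=e^{-\tau}$, for small $\tau>0$, gives

$$P(x)^2\le C_\tau\|P\|^2\exp\{\tau p+(\pi/2-\tau+\tau^2)|x|\}.$$

By (16), the integral of $e^{(\pi/2-\tau^2)|x|}$ under $K_0$ is bounded in $p$, and it is finite under $\rho$. With $R=(1+\delta)p$ and $\tau$ small enough, it follows that

$$\int_{|x|>R}x^2P^2\,(dK_0+\rho\,dx)\le e^{-cp}\|P\|^2.\tag{18}$$

Define a linear functional on polynomials by $\sum_k\mathcal L(x^k)s^k/k!=1/U(s)$. Then $\mathcal L(q_jq_k)-\int q_jq_k\,dK_0$ is the coefficient of $z_1^jz_2^k$ in

$$(1+z_1^2)^{-1/2}(1+z_2^2)^{-1/2}\Big\{\frac1{1-B(s)}-\frac1{1-B_0(s)}\Big\},\qquad s=\arctan z_1+\arctan z_2.$$

For $|z_1|,|z_2|\le1-1/p$ we have $|\operatorname{Re}s|\le\pi/2-1/p$ and $|\operatorname{Im}s|\le\log2p$. By (15) and (16), the displayed function is analytic and $O(p^{-6})$ there. Its coefficients with $j,k\le p/2$ are thus $O(p^{-6})$, and

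$$\Big|\mathcal L(P^2)-\int P^2dK_0\Big|\le Cp^{-5}\|P\|^2.\tag{19}$$

*Step 4: the kernel.* Let $Q\not\equiv0$ have degree at most $p$ and be nonnegative on $I=[-R-1,R+1]$. By the Markov–Lukács theorem (Szegő 1975, Sect. 1.21),

$$Q=P_1^2+\{(R+1)^2-x^2\}P_2^2,\qquad\deg P_1\le p/2,\quad\deg P_2<p/2.$$

The recurrence gives $\|xP_2\|\le p\|P_2\|$. So (17)–(19) imply

$$\mathcal L(Q)\ge\{(2p)^{-1}-Cp^{-3}\}(\|P_1\|^2+\|P_2\|^2)>0.$$

It follows that $(\mathcal L(x^k))_{0\le k\le p}$ lies in the convex cone of moment vectors of smooth nonnegative functions supported in $I$. Otherwise a separating hyperplane would give such a $Q$ with $\mathcal L(Q)\le0$. Symmetrizing, we obtain a smooth symmetric density on $I$ that satisfies (3).

Dividing $Y$ and $L$ by $R+1$ yields a design of order $p$ with

$$\mu_2\sim\frac{2\eta\Lambda}{R^2}\sim\frac1{(1+2\delta)(1+\delta)^2}\,\frac8{\pi^2}\,\frac{\log\log p}{p^2\log p}.$$

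Letting $\delta\to0$ slowly proves the lower bound. A design of order $p$ also has every smaller order, so designs of all even orders exist. ∎

### Proof of Theorem 2

The construction above and (14) give the upper bound in (i) and the attainment in (ii). For the lower bounds we use (5) and the identity

$$sH(s)M(s)=M'(s)U(s)-G'(s),\tag{20}$$

which is the derivative of $MU=1+G$.

**Lower bound in (ii).** We may assume $2N+2\le p$, so that symmetry costs no extra lines. Choose $\theta\to\pi/2$ so slowly that (11) holds. Take $T,\Lambda$ and the scaled, truncated variables from the upper bound in Theorem 1. By hypothesis, $\sigma^2:=EY^2\sim4\Lambda/(\pi T)$. Also $EL^2=\sigma^2-G''(0)\sim\sigma^2$.

The event $|Y|\le1$ contributes $O(1/T)$ to $\sigma^2$, by (12) with $1$ in place of $\Lambda$. Hence (12) forces $E\{J(T|Y|);|Y|>1\}\to2$, and (10) then gives $E\{J(T|Y|);|Y|\le1\}\to0$. Therefore

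$$TE(|Y|;|Y|\le1)\to0,\qquad TE|Y|\to4/\pi,\qquad\Pr(|Y|>1)\to0.$$

So $\varphi$ and $u$ tend to 1 uniformly on $[-T,T]$. There (20) gives

$$H(it)=(1+o(1))\,E(Y\sin tY)/t+O(1/p).$$

The function $E(Y\sin tY)/t$ is the Fourier transform of $\zeta(x)=E(Y;Y>|x|)$, a multiple of the zero bias density of Goldstein and Reinert (1997). We have $\int\zeta=\sigma^2$ and $\zeta\le E|Y|/2$. By Cauchy–Schwarz, (5) and Plancherel's theorem,

$$\frac{(EL^2)^2}N\le\frac1T\int_{-T}^T|H(it)|^2dt\le(1+o(1))\frac{\pi\sigma^2E|Y|}T=(4+o(1))\frac{\sigma^2}{T^2}.$$

Thus $N\ge(1-o(1))\Lambda T/\pi$, as required.

**Lower bound in (i).** Put $\ell=\log p$. Let $|L|$ take the positive values $l_i$ with probabilities $e^{-\kappa_i}$. It suffices to bound the number of these values, which we now call $N$. We may assume $N\le\ell$. Then

$$B(s)=\sum_ie^{-\kappa_i}\beta(sl_i),\qquad\beta(y)=1-\cosh y+y\sinh y.$$

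Fix $\epsilon=1/200$. For $k\ge\sqrt p$, let $\tau(k)\in(0,\infty]$ be the supremum of those $s>0$ for which

$$\sum_{\kappa_i\le\sqrt p}e^{-\kappa_i}\beta(sl_i)\le\epsilon,\qquad e^{-\kappa_i}\beta(sl_i)\le\epsilon/\ell\quad\text{whenever }\sqrt p<\kappa_i\le k.\tag{21}$$

The range $[\sqrt p,p)$ splits into at most $N+1$ maximal intervals $[k,k')$ on which $\tau$ is constant. Call an interval *long* if $A:=(k'/k)^{1/4}\ge\ell^3$.

We claim that each long interval supplies at least $c\log A$ indices $i$, and that they satisfy $k/\ell^3\le\kappa_i\le k\ell^3$ if $k>\sqrt p$. Except for the first interval, these index sets are then disjoint. Adding the logarithmic lengths of all intervals gives

$$\ell/2\le12(N+1)\log\ell+CN,$$

which proves (i).

To prove the claim, fix a long interval and put $\tau=\tau(k)$, $d=2\lfloor kA^2/2\rfloor$ and $\Delta=e^{-A^2/9}$. Call $i$ *light* if $\kappa_i\ge k'$. The other indices contribute at most $2\epsilon$ to $B(\tau)$, and there are none if $\tau=\infty$. Let

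$$r_j=\max_{i\text{ light}}(e^{-\kappa_i}l_i^j/j!)^{1/j},$$

with $r_j=0$ if no index is light. Since $(j+1)^j/j!\le e^j$, the logarithm of each term increases by at least $(k'-j)/\{j(j+1)\}$ from $j$ to $j+1$. Hence, for $j\le4d$, the sequence $r_j$ is nondecreasing, and

$$r_m\le\Delta r_j\qquad(m\le j/2).\tag{22}$$

*Step 1: $\tau<\infty$ and $\tau r_d\le1/2$.* Suppose not. The indices that are not light then contribute at most $(2r_d)^m$ to $b_m$, and the light ones at most $Nmr_m^m$. For even $j\in[2d,4d]$, (22) gives

$$b_j\ge r_j^j,\qquad b_m\le p^2r_j^m\quad(m\le j),\qquad\sum_{m\le j/2}b_mr_j^{-m}\le\Delta.$$

By (4), $a_j$ is the sum of $b_{j_1}\cdots b_{j_q}$ over all compositions of $j$. At most one part exceeds $j/2$, so

$$0\le a_j-b_j\le p^2r_j^j\sum_{q\ge2}q\Delta^{q-1}\le3p^2\Delta a_j.$$

In particular, $|\mu_j/(j-1)-m_j|\le3p^2\Delta\mu_j$.

Write $\prod_i(x^2-l_i^2)=\sum_{j=0}^Nc_jx^{2j}$. Expanding $E\{L^{2d}\prod_i(L^2-l_i^2)^2\}=0$, we obtain

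$$\sum_{j,m}\frac{c_jc_m\,\mu_{2d+2j+2m}}{2d+2j+2m-1}\le3p^2\Delta(N+1)\sum_jc_j^2\mu_{2d+4j}.$$

The matrix with entries $1/(2d+2j+2m-1)$ is a positive definite Gram matrix with trace at most 1. Its determinant is rational, with denominator at most $p^{(N+1)^2}$. Its least eigenvalue is therefore at least $p^{-(N+1)^2}$. Applying this to the vector $(c_jY^{d+2j})_j$ and taking expectations gives $p^{-(N+1)^2}\le3p^2\Delta(N+1)$. This contradicts $\Delta\le e^{-\ell^6/9}$.

*Step 2: counting.* Rescale so that $\tau=1$. By Step 1 and (22), light indices contribute $o(1)$ to $\sum_{j\le d}b_j$, so Lemma 2 applies. From now on we use the truncated variables. Light indices contribute at most $Ne^{-k'}\beta(d)=o(1)$ to $B(1)$, so $B(1)\le3\epsilon$.

Put $s_0=1-1/k$ and $T=\frac12\log A$. By (9), $|G|$, $|G'|$ and $|G''|$ are at most $1/p$ for $|\operatorname{Re}s|\le s_0$, $|\operatorname{Im}s|\le T$.

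At $s=1$ one constraint in (21) is an equality. It is the first if $k=\sqrt p$. Otherwise it belongs to an index with $\kappa_i=k$, for which $l_i\ge k/2$. In both cases the indices involved have $l_i\le2k$. Since $y^2\cosh y\ge\max(1,y)\beta(y)$,

$$H(s_0)\ge c,\qquad\text{and}\qquad H(s_0)\ge ck/\ell\ \text{ if }k>\sqrt p.\tag{23}$$

Next, $M(s_0)\le1+4\epsilon$, so

$$|M(s_0+it)-\varphi(t)|\le E\sinh(s_0|Y|)\le\{M(s_0)^2-1\}^{1/2}\le1/4.$$

By (10), $E|Y|\le C/T$. For $|t|\le cT$ we therefore have $\varphi(t)\ge3/4$, $|M(s_0+it)|\ge1/2$ and $|U(s_0+it)|\le3$. Also, by (20) at $s_0$ and (23),

$$|M'(s_0+it)|\le E|Y|\cosh(s_0Y)\le M'(s_0)+1\le CH(s_0).$$

So (20) gives $|H(s_0+it)|\le CH(s_0)/(1+|t|)$ for $|t|\le cT$.

For $l_i\le d$, put $\omega_i=e^{-\kappa_i}l_i^2\cosh(s_0l_i)/H(s_0)$. These numbers sum to 1, and (5) gives $\sum\omega_i^2\le C/T$. The indices with $\omega_i\ge1/(2\ell)$ carry at least half of the sum, so there are at least $cT$ of them.

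If $k>\sqrt p$, then by (23) and $e^{-\kappa_i}\beta(l_i)\le1$, each of these indices satisfies

$$ck/\ell^2\le e^{-\kappa_i}l_i^2\cosh(s_0l_i)\le C(1+l_i)e^{-l_i/k}.$$

Hence $ck/\ell^2\le l_i\le k\ell$. The same inequalities give $l_i\le\kappa_i\le2l_i$, and the claim follows. ∎

### Proof of Theorem 3

Repeat the construction of Theorem 1 with $\eta=1/(\pi\Omega)$. For the moment let $L$ have an absolutely continuous part with density $w(x)(1-\cos\Omega x)/x^2$. Its mass is at most $\pi\eta\Omega=1$, and the rest is put at $0$. Now

$$H(s)=\hat w(s)-\tfrac12\hat w(s+i\Omega)-\tfrac12\hat w(s-i\Omega),$$

so (15) and Steps 2–4 still hold. They give a smooth density satisfying (3), with asymptotically half the previous variance.

We estimate $\psi$ before dividing by $R+1$. By Parseval's identity,

$$\pi\psi=\int_0^\infty\frac{1-\varphi^2u^2}{t^2}\,dt.$$

Since $B(1/2)\le1/\pi+p^{-9}$, Lemma 2 applies to $(Y/2,L/2)$ with $d=p-2$, and no truncation occurs. It gives $|\varphi u-1|\le t^2/p$ for $t\le T:=\frac14\log p$. For $t>T$, use $\varphi^2\le1$ and

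$$\frac{1-u^2}{t^2}=-\Big(\frac{1-\chi^2}t\Big)'-\chi'^2.$$

Plancherel's theorem and Cauchy–Schwarz give

$$\int_0^\infty\chi'^2\le\pi\eta^2\int\frac{(1-\cos\Omega x)^2}{x^2}\,dx=\frac1\Omega,\qquad\int_0^T\chi'^2\ge\frac{\{1-\chi(T)\}^2}T.$$

Combining these estimates,

$$\pi\psi\ge\frac{2\{1-\chi(T)\}}T-\frac1\Omega-\frac{CT}p.$$

By Scheffé's lemma, $\Omega L$ converges in law to the density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|t|)_+$. Hence $\chi(T)=1-T/\Omega+o(1)$, and $\pi\psi\ge(1-o(1))/\Omega>0$.

To return to finitely many lines, keep $p$ and the kernel fixed. Cut the support of $L$ into short intervals. On each, use Carathéodory's theorem to replace the law of $L$ by a finitely supported positive measure with the same moments up to order $p$, and then symmetrize. This preserves (3). As the mesh tends to zero, $u$ converges pointwise, with $|u-1|\le C\min(t,t^2)$. Since $\varphi$ decreases rapidly, $\psi$ converges by dominated convergence, and so is positive for a fine enough mesh.

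Letting $\delta\to0$ slowly gives the required designs. Finally, by (2) and (3), the mean squared error is

$$F(x)\{1-F(x)\}/n-\psi f(x)h/n+o(h/n)+O(h^{2p}),$$

and the stated bandwidth gives the last assertion. ∎
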